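# Asymptotically Optimal Guarantees against Fictitious Play of Unknown Length

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that the players of a finite game with utilities in $[0,1]$ simulate the same run of fictitious play, but each opponent stops after an unknown number of rounds, at most $R$. How close to a best response can a player be sure to get? For one opponent, and stopping rules that ignore the game, Conitzer placed the optimal suboptimality between $1-4/\ln R$ and $1-1/(2+\ln R)$. We show that it is $1-(\ln 4+o(1))/\ln R$. We then give a simple rule that watches the player's own payoffs and achieves $1-(2-\sqrt2+o(1))\ln\ln R/\ln R$, and we prove that this is optimal among all stopping rules. If the player may use any mixed strategy, the worst-case optimum is $1-(\ln\ln R+1+o(1))/\ln R$. Against a fixed number $d\ge2$ of opponents, mixtures of the player's fictitious-play actions guarantee only $1-\Theta(R^{1-d})$, while the worst-case optimum over all strategies is $1-\big(d\binom{2d-2}{d-1}+o(1)\big)\ln\ln R/(\ln R)^d$.**

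## I. Introduction

Fictitious play [3] gives an agent a simple way to prepare for a game. She simulates repeated play in which everyone best-responds to the past, stops after some number of rounds, and adopts her empirical distribution as her strategy. Agents who do this separately have no reason to stop at the same time. This paper determines how well an agent can protect herself when she does not know how long the others have deliberated.

### A. Known approximation guarantees

Conitzer [6] proved that two players who both stop after $r$ rounds obtain an $\epsilon$-equilibrium with $\epsilon=(r+1)/(2r)$. Supports of constant size cannot guarantee less than $1/2$ [8]. Goldberg *et al.* [10] showed that fictitious play can stay near $1/2$ forever, even in a finite game. Further lower bounds concern the speed of convergence in zero-sum games [7], [15], [1] and in potential games [13]. Games with more players have been studied experimentally [9]. In these results the players share one stopping time.

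Conitzer [6, Section V] also considered an opponent whose stopping time is only known to be at most $R$. He described the best randomized stopping rule by a linear program, and proved that its suboptimality lies between $1-4/\ln R$ and $1-1/(2+\ln R)$. To our knowledge, these are still the best bounds for this problem.

That program covers *blind* rules, in which the distribution of the stopping time does not depend on the game. Its lower bound uses a different game for each stopping time of the opponent. An agent who looked at the payoffs of that game could read the stopping time from them. So the bound does not tell us what is possible for an agent who knows which game she is playing.

### B. Results

All the guarantees in question are close to 1, so we state them in terms of the *margin* $1-\epsilon$. A larger margin is better. The table gives the optimal worst-case margins as $R\to\infty$, for utilities in $[0,1]$ and a run on which the players agree.

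| Opponents | Strategies allowed | Optimal margin |
|---|---|---|
| 1 | blind stopping rules | $(\ln4+o(1))/\ln R$ |
| 1 | all stopping rules | $(2-\sqrt2+o(1))\ln\ln R/\ln R$ |
| 1 | all mixed strategies | $(\ln\ln R+1+o(1))/\ln R$ |
| $d\ge2$ | mixtures of fictitious-play actions | $\Theta(R^{1-d})$ |
| fixed $d\ge2$ | all mixed strategies | $\big(d\binom{2d-2}{d-1}+o(1)\big)\ln\ln R/(\ln R)^d$ |

Thus the margin of [6] can be improved by an unbounded factor, of order $\ln\ln R$, and no further. The examples for the third and fifth rows are single games, which the player may analyze with unlimited computation. The leading constants in these rows are $1,4,18,80,\dots$ for $1,2,3,4,\dots$ opponents.

### C. Techniques

Our stopping rule is based on one observation. A strategy can have suboptimality near 1 only if some action earns nearly 1 against the opponent. Such an action also does well against many earlier stopping times, so one guess can cover a wide range of them. The rule makes its guess using geometric thresholds on the loss of the best action, as in the doubling trick of online learning [4].

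Our examples extend the games in [6, Lemma 4], and they use geometrically growing blocks of play as in [14], [10]. With several opponents, we bound an energy from below by using a positive definite minorant. This is the method of linear programming bounds (see [5]). That our minorant is positive definite follows from the self-decomposability of Student's $t$ distribution [11], [12].

## II. Definitions

All games are finite and all utilities lie in $[0,1]$. Player 1 has utility function $u$ and faces $d$ opponents. A *run* of fictitious play starts from arbitrary actions. In round $j+1$, each player best-responds to the product of the others' empirical distributions over the first $j$ rounds. As in [6], the players agree on the initial actions and on tie-breaking, so they all simulate the same run.

Let $s_j$ be player 1's action in round $j$, and let $\sigma_N$ be the empirical distribution of $s_1,\dots,s_N$. Write $[R]=\{1,\dots,R\}$. For $r\in[R]^d$, let $\tau_r$ be the profile in which opponent $l$ uses his empirical distribution after $r_l$ rounds. Put $V_r=\max_s u(s,\tau_r)$. The *margin* of a mixed strategy $x$ at $r$ is
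$$g(x,r)=(1-V_r)+u(x,\tau_r).$$
Both terms are nonnegative, and $x$ is an $\epsilon$-best response to $\tau_r$ exactly when $g(x,r)\ge1-\epsilon$. The optimal worst-case margin is
$$G_d(R)=\inf_{\text{game, run}}\ \sup_x\ \min_{r\in[R]^d}g(x,r).$$
For $d=1$, define $G_{\rm stop}(R)$ in the same way, with $x$ restricted to mixtures of the $\sigma_N$. Define $G_{\rm blind}(R)$ by also requiring the distribution of $N$ to be chosen before the game and the run.

Throughout, $L=\ln R$ and $y_+=\max(y,0)$. Asymptotic notation refers to $R\to\infty$ with $d$ fixed, and is uniform over games and runs.

Until Section VI there is one opponent, with actions $t_1,t_2,\dots$. Player 1's *best loss* after $j$ rounds is
$$D_j=\min_s\sum_{i=1}^j\big(1-u(s,t_i)\big)=j(1-V_j),\qquad D_0=0.$$
The minimum is attained by $s_{j+1}$, and $0\le D_{j+1}-D_j\le1$. The following *window games* let us prescribe this sequence.

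*Lemma 1:* Let $a_0=0$ and $a_{j+1}-a_j\in\{0,1\}$ for $0\le j<J$. Consider the symmetric game with actions $1,\dots,J+1$ in which $u(j+1,i)=1$ if $a_j<i\le j$, and $u(j+1,i)=0$ otherwise. Then $s_j=t_j=\min(j,J+1)$ is a run, and $D_j=a_j$ for $j\le J$.

*Proof:* Let $j\le J$. Against the actions $1,\dots,j$, action $j'+1$ earns a total of $j'-a_{j'}$ if $j'\le j$, and $(j-a_{j'})_+$ otherwise. Both $a_j$ and $j-a_j$ are nondecreasing, so $j'=j$ is optimal. After round $J$ the totals no longer change, because every action earns 0 against $J+1$. ■

## III. Choosing the number of rounds without looking at the game

We first close the gap in [6]. Let $\Lambda(y)=\min(y,2-y)_+$. Lemmas 1–3 of [6] state that, in every game,
$$g(s_{j+1},r)\ge\Lambda(j/r)\qquad(j\ge0).\tag{1}$$
For a given $r$, equality holds for all $j$ in the window game with $J=2R$ and $a_j=(j-r)_+$. This is a finite version of the game in [6, Lemma 4].

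A blind rule plays $s_j$ with some probability $p_j$, and the possible sequences $(p_j)$ are exactly the nonincreasing ones that sum to 1. Hence $G_{\rm blind}(R)$ is the optimum of $\min_{r\le R}\sum_jp_{j+1}\Lambda(j/r)$ over such sequences. Let $H_n$ be the $n$th harmonic number.

*Theorem 1:* For every $R$,
$$\frac{\ln4}{H_{2R}+2}\le G_{\rm blind}(R)\le\frac{\ln4}{H_{R+1}-1}.$$

*Proof:* Give weight $3/2$ to each of $s_1,s_2$, and weight $1/j$ to $s_{j+1}$ for $2\le j\le2R$. The total weight is $H_{2R}+2$. The weighted sum of the $\Lambda(j/r)$ is $2(H_{2r}-H_r)+1/(2r)$. This is twice the trapezoid sum for $\int_r^{2r}dy/y$, so by convexity it is at least $\ln4$.

For the other direction, give $r\in[R]$ weight $1/(r+1)$. The total weight is $H_{R+1}-1$. For every $j\ge1$,
$$\sum_r\frac{\Lambda(j/r)}{r+1}\le\int_{j/2}^j\Big(2-\frac jy\Big)\frac{dy}y+\sum_{r\ge j}\frac{j}{r(r+1)}=(\ln4-1)+1.$$
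The sum is 0 for $j=0$. Averaging over $j$ according to $p$ proves the bound. ■

## IV. Choosing the number of rounds by watching the payoffs

Let $Q=L/(\ln L)^2$, and consider the following rule for large $R$.

- With probability $L^{-1/2}$, stop after round 2.
- Otherwise, draw $k$ uniformly from $\{0,1,\dots,\lceil L/\ln Q\rceil\}$. Let $b$ be the last round in $[R]$ with $D_b\le Q^k$, and stop after round $\lceil\sqrt2\,b\rceil$.

The rule can be applied while the simulation is running, because $b$ is known by the end of round $b+1$. The only information it needs is the payoff of each best response. The next lemma explains the factor $\sqrt2$.

*Lemma 2:* If $r\le b$ and $N=\lceil\sqrt2\,b\rceil$, then
$$u(\sigma_N,\tau_r)\ge2-\sqrt2-D_b/r-O(1/b).$$

*Proof:* The total loss of $s_{j+1}$ against $t_1,\dots,t_r$ is at most $r$. It is also at most $(r-j)_++D_j$, and $D_j\le D_b+(j-b)_+$. Put $z=N-1-b$, so that $0\le z<b$. Summing over $0\le j<N$ gives
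$$1-u(\sigma_N,\tau_r)\le\frac{D_b}r+\frac{f(r)}N,\qquad f(r)=\frac{r+1}2+\sum_{i=1}^z\min(1,i/r).$$
For $r\le z+1$ we have $f(r)=z+1$. For $r\ge z+1$ we have $f(r)=(r+1)/2+z(z+1)/(2r)$, which is increasing. So $f(r)\le f(b)=(2-\sqrt2)b+O(1)$, and $f(r)/N\le\sqrt2-1+O(1/b)$. ■

*Theorem 2:* $G_{\rm stop}(R)=(2-\sqrt2+o(1))\ln L/L$, and the rule above achieves this margin.

*Proof:* We first analyze the rule. Fix $r\le R$, and put $\delta=\ln L/L$. If $D_r>\delta r$, every strategy has margin above $\delta$. If $r\le\ln L$, then by (1) the first branch of the rule contributes at least $L^{-1/2}/(2r)$, which exceeds $\delta$ for large $R$.

In the remaining case, let $k\ge0$ be the least integer with $D_r\le Q^k$. Since $D_r\le R$, the rule draws this $k$ with probability $(1-o(1))\ln L/L$. When it does, we have $b\ge r$ and
$$D_b\le Q^k\le\max(1,QD_r)\le r/\ln L.$$
By Lemma 2, the payoff is then at least $2-\sqrt2-o(1)$. This proves the guarantee.

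We now construct a game in which no rule does better. Let
$$\rho=\lceil L\rceil,\qquad m=\lfloor L/\ln\rho\rfloor.\tag{2}$$
Take the window game with $J=2R$ in which $a_j$ counts the integers up to $j$ in $\bigcup_{k=1}^m(\rho^k,2\rho^k]$. Consider $r=\rho^k$ with $k\in[m]$. Then $D_r\le2\rho^{k-1}$, so $1-V_r\le2/\rho$. Also, $a_j\ge\min(j-r,r)$ for $r\le j\le J$. It follows that $u(s_{j+1},\tau_r)\le\Lambda(j/r)$ for all $j\ge0$.

The function $y\mapsto\Lambda(y/r)$ is nonnegative, vanishes at 0, and is linear between consecutive integers. Its sum over $0,\dots,N-1$ is therefore at most its integral over $[0,N]$. This gives
$$u(\sigma_N,\tau_r)\le\Phi(N/r),\qquad\Phi(y)=\frac1y\int_0^y\Lambda(w)\,dw.$$
We have $\Phi(y)\le\min(y/2,1/y)$ everywhere, and $\Phi(y)=2-y/2-1/y$ on $[1,2]$. Hence $\Phi\le2-\sqrt2$.

For a given $N$, at most one ratio $N/\rho^k$ lies in $[\rho^{-1/2},\rho^{1/2})$. The other values of $\Phi(N/\rho^k)$ are bounded by two geometric series, with total $O(\rho^{-1/2})$. So the margin of every $\sigma_N$, averaged over $k\in[m]$, is at most
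$$\frac2\rho+\frac{2-\sqrt2+O(\rho^{-1/2})}m=(2-\sqrt2+o(1))\frac{\ln L}L.$$
The same bound holds for every mixture of the $\sigma_N$. ■

## V. Choosing an arbitrary strategy

A player who knows the game need not use an empirical distribution. We show that this freedom improves the margin by a factor tending to $1/(2-\sqrt2)\approx1.71$.

*Theorem 3:* $G_1(R)=(\ln L+1+o(1))/L$. This margin can always be achieved by a mixture of $s_2,\dots,s_{R+1}$. It is optimal already in a game with $(1+o(1))L/\ln L$ actions per player.

*Proof of the guarantee:* By the minimax theorem, it suffices to find, for each distribution $q$ on $[R]$, one of these actions with the stated expected margin. By continuity, we may assume $q_R>0$.

Let $\pi_i=\sum_{r\ge i}q_r/r$ be the weight that $\sum_rq_r\tau_r$ gives to round $i$. The numbers $\pi_1,\dots,\pi_R$ are positive and nonincreasing, and they sum to 1. Let $A:[0,R]\to[0,1]$ be the piecewise linear function with $A(0)=0$ and slope $\pi_i$ on $(i-1,i)$. Let $B=A^{-1}$, so that $B'\ge1$ and $\int_0^1B'=R$. Put
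$$v=\max_{r\in[R]}\sum_i\pi_i\,u(s_{r+1},t_i).$$
The best expected margin among our actions is $v+\sum_rq_rD_r/r$. We may assume $v<1$.

The losses of $s_{r+1}$ in the first $r$ rounds lie in $[0,1]$ and sum to $D_r$. As $\pi$ is nonincreasing, their $\pi$-weighted sum is at most $A(D_r)$. Thus $v\ge A(r)-A(D_r)$, which gives $D_r\ge B((A(r)-v)_+)$. Since $q_r/r=\pi_r-\pi_{r+1}$, with $\pi_{R+1}=0$, summation by parts yields
$$\sum_r\frac{q_rD_r}r\ge\sum_r\pi_r\Big[B\big((A(r)-v)_+\big)-B\big((A(r-1)-v)_+\big)\Big]=\int_v^1\frac{B'(w-v)}{B'(w)}\,dw.$$
If $v=0$, the integral is 1 and we are done. Otherwise, Jensen's inequality and $B'\ge1$ give
$$\int_v^1\ln\frac{B'(w)}{B'(w-v)}\,dw=\int_{1-v}^1\ln B'-\int_0^v\ln B'\le v\ln\frac Rv.$$
A second application of Jensen's inequality shows that the expected margin is at least
$$v+(1-v)(v/R)^{v/(1-v)}.$$
For $v\ge2\ln L/L$, the first term suffices. For smaller $v$, the second term is at least $\theta e^{-vL}$, where $\theta=1-o(1)$ does not depend on $v$. Finally, $\min_v(v+\theta e^{-vL})=(1+\ln(\theta L))/L$. ■

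*Proof of tightness:* Take $\rho\ge4$ and $m$ as in (2). Put $c_0=T_0=T'_0=0$, and for $k\in[m]$ put
$$c_k=\rho^{k-1},\qquad c'_k=2c_k-c_{k-1},\qquad T_k=\sum_{l=1}^kc_l,\qquad T'_k=\sum_{l=1}^kc'_l=T_k+c_k.$$
Then $T_m\le R$. Consider the $m\times m$ game in which players 1 and 2 have the payoff matrices
$$\begin{pmatrix}1&0&0&\cdots\\0&1&0&\cdots\\0&0&1&\cdots\\\vdots&\vdots&\vdots&\ddots\end{pmatrix},\qquad\begin{pmatrix}1-\eta_1&1&0&\cdots\\0&1-\eta_2&1&\cdots\\0&0&1-\eta_3&\cdots\\\vdots&\vdots&\vdots&\ddots\end{pmatrix}.$$
Here $\eta_1=1/2$, and $\eta_k=c'_{k-1}/(c_k-c_{k-1}-1/2)\in(0,1)$ for $k\ge2$. The run starts at $(1,1)$, and player 1 breaks ties toward the larger index.

We claim that, up to round $T_m$, column $k$ is played in the rounds $(T_{k-1},T_k]$ and row $k$ in the rounds $(T'_{k-1},T'_k]$. Suppose this holds through round $j<T_m$. Player 1 matches the most frequent column. The count of column $k$ reaches that of column $k-1$ in round $T'_{k-1}$, so her next move is as claimed.

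For player 2, let $y_l$ be the current count of row $l$, with $y_0=0$. The total payoff of column $l+1$ minus that of column $l$ is
$$\Delta_l=\eta_ly_l-y_{l-1}+(1-\eta_{l+1})y_{l+1}.$$
Let $T_{k-1}\le j<T_k$. For $l<k$ we have $y_l\ge c_l-c_{l-1}$, so $\Delta_l>0$. If $k<m$, then $y_{k+1}=0$ and $y_k\le c_k-c_{k-1}-1$. Moreover, either $y_k=0<y_{k-1}$ or $y_{k-1}=c'_{k-1}$. In both cases $\Delta_k<0$. Columns after $k+1$ have total payoff 0. So column $k$ is the unique best response, and the claim follows.

At $r=T_k$ we have $1-V_r=T_{k-1}/T_k\le1/\rho$. Row $l$ earns $c_l/T_k$ if $l\le k$, and 0 otherwise. Give $T_k$ weight $1-\rho^{-k}$. These weights sum to at least $m-1$, and the weighted payoff of row $l$ is
$$\sum_{k=l}^m(1-\rho^{-k})\frac{c_l}{T_k}=\sum_{k=l}^m(\rho-1)\rho^{l-1-k}\le1.$$
Hence every mixed strategy has, at some $T_k$, a margin of at most
$$\frac1\rho+\frac1{m-1}=\frac{\ln L+1+o(1)}L.\qquad■$$

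Player 1's number of actions in this example is asymptotically as small as possible, because the uniform distribution on $n$ actions always has margin at least $1/n$.

## VI. Playing against several opponents

Now let $d\ge2$. For $r\in[R]^d$, write $[r]=\prod_l[r_l]$ and $|r|=\prod_lr_l$. Given the run, each action of player 1 defines a function $[R]^d\to[0,1]$. Its value at $i$ is her payoff when each opponent $l$ plays his action from round $i_l$. Her payoff against $\tau_r$ is the average of this function over the box $[r]$.

Every finite family of such functions arises from a game. Give each opponent the actions $[R]$. Pay him 1 if his action exceeds that of the cyclically next opponent, and 0 otherwise. By Lemma 1 with all $a_j=0$, there is a run in which every opponent plays $\min(j,R)$ in round $j$, whatever player 1 does. Both examples in this section use these opponents.

### A. Using only the actions of fictitious play

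With one opponent, the actions $s_j$ were enough for an asymptotically optimal margin. With several opponents, they are not.

*Theorem 4:* Let $d,R\ge2$. There is a blind stopping rule with margin at least $R^{1-d}/3$ at every $r$, in every game and run. There is a game, a run, and an $r$ at which every $s_j$ has margin $R^{1-d}$.

*Proof:* If $j\le\min_lr_l$, then $s_{j+1}$ is optimal on the cube $[j]^d\subseteq[r]$, so $g(s_{j+1},r)\ge j^d/|r|$. Give weight 1 to $s_1$, and weight $j^{-d}$ to $s_{j+1}$ for $j\in[R]$. These weights are nonincreasing and sum to less than 3. The margin is therefore at least $\min_lr_l/(3|r|)\ge R^{1-d}/3$.

For the example, give player 1 two actions with payoffs in $\{0,1\}$. Action $s^*$ pays 1 when $i_1=1$. Action $s$ pays 1 when $i_1\ge2$ or $i=(1,\dots,1)$. Then $s$ is a best response after every round, so she may play it throughout. At $r=(1,R,\dots,R)$ it earns $R^{1-d}$, while $s^*$ earns 1. ■

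### B. Measuring the overlap of two boxes

For $z\in\mathbb R^d$, let $\|z\|=\sum_l|z_l|$ and $h(z)=\sum_lz_l$. Define
$$K(z)=e^{-\sum_l(z_l)_+}=e^{-\|z\|/2-h(z)/2},\qquad\bar K(z)=\frac{K(z)+K(-z)}2=e^{-\|z\|/2}\cosh\frac{h(z)}2.$$
With logarithms taken coordinatewise, $K(\ln r'-\ln r)$ is the fraction of the box $[r']$ that lies in $[r]$.

On each hyperplane $h(z)=t$, we use the measure $dz_1\cdots dz_{d-1}$. Put
$$\zeta(t)=\int_{h(z)=t}e^{-\|z\|/2},\qquad C_d=\binom{2d-2}{d-1},\qquad F(z)=\frac{C_d\,e^{-\|z\|/2}}{\zeta(h(z))}.$$
By construction, $F$ has integral $C_d$ on each of these hyperplanes.

We use one published fact. Student's $t$ distributions are *self-decomposable* (Halgreen [12], building on Grosswald [11]). That is, if $\psi$ is the characteristic function of a centered $t$ distribution of any scale, and $\kappa\ge1$, then $\psi(\kappa t)/\psi(t)$ is again a characteristic function. In particular, it is positive definite.

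*Lemma 3:* For $d\ge2$:

(a) $\zeta(t)\le\zeta(0)=C_d$;

(b) $F\le\bar K$;

(c) $F$ is positive definite on $\mathbb R^d$.

*Proof:* Let $E$ be a vector of $d$ independent exponential variables of mean 1. If $h(z)=0$, then $e^{-\|z\|/2}=K(z)=\Pr(z\le E)$. The set $\{z\le E:h(z)=0\}$ has measure $h(E)^{d-1}/(d-1)!$, and $\mathbb E\,h(E)^{d-1}=(2d-2)!/(d-1)!$. Hence $\zeta(0)=C_d$.

Let $\phi_s$ be the centered normal density of variance $s$. The Laplace density $e^{-|y|/2}/4$ is the mixture of the $\phi_s$ in which $s$ is exponential with mean 8 (see [2]). Write $d$ independent variances of this kind as $S\Theta_1,\dots,S\Theta_d$. Here $S$ is gamma with shape $d$ and scale 8, and $\Theta$ is independent of $S$ and uniform on the simplex. Then
$$4^{-d}e^{-\|z\|/2}=\mathbb E\prod_l\phi_{S\Theta_l}(z_l),\qquad4^{-d}\zeta(t)=\mathbb E\,\phi_S(t).\tag{3}$$
It follows that $\zeta(t)/\zeta(0)=\mathbb E\,e^{-t^2/(2S')}$, where $S'$ is gamma with shape $d-1/2$ and scale 8. This proves (a).

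It also shows that $\zeta(t)/\zeta(0)$ is nondecreasing in $d$. For $d=2$, direct integration gives the value $(1+y)e^{-y}$, where $y=|t|/2$. The inequality $(1+y)e^{-y}\cosh y\ge1$ is equivalent to $y\ge\tanh y$. This proves (b).

For (c), condition on $S$ and $\Theta$, and let $Z$ be the Gaussian vector in (3). The sum $h(Z)$ has density $\phi_S$. It is independent of $Z-h(Z)\Theta$, which has covariance $S\Sigma$ with $\Sigma=\operatorname{diag}(\Theta)-\Theta\Theta^{\mathsf T}$. Apply Fourier inversion to the first $d-1$ coordinates of the latter vector. Writing $t=h(z)$, we get
$$\prod_l\phi_{S\Theta_l}(z_l)=\frac{\phi_S(t)}{(2\pi)^{d-1}}\int e^{\mathrm i\xi\cdot(z-t\Theta)}e^{-S\xi^{\mathsf T}\Sigma\xi/2}\,d\xi,$$
where $\xi$ ranges over $\mathbb R^{d-1}\times\{0\}$. Put $\kappa=(1+4\xi^{\mathsf T}\Sigma\xi)^{1/2}\ge1$. Rescaling $S$ by $\kappa^2$ in the gamma integral gives
$$\mathbb E_S\big[\phi_S(t)\,e^{-S\xi^{\mathsf T}\Sigma\xi/2}\big]=4^{-d}\kappa^{1-2d}\zeta(\kappa t).$$
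Substituting into (3), we obtain
$$F(z)=\frac{C_d}{(2\pi)^{d-1}}\,\mathbb E_\Theta\int\kappa^{1-2d}\,e^{\mathrm i\xi\cdot(z-h(z)\Theta)}\,\frac{\zeta(\kappa h(z))}{\zeta(h(z))}\,d\xi.\tag{4}$$
Fubini's theorem applies because each integrand is bounded in absolute value by its value at $z=0$, whose integral is finite by (3).

Now $\zeta$ is the $d$-fold convolution of $e^{-|y|/2}$. So $\zeta/\zeta(0)$ is the characteristic function of the density proportional to $(1+4\omega^2)^{-d}$. This is a scaled $t$ distribution with $2d-1$ degrees of freedom. By self-decomposability, the last factor in (4) is a positive definite function of $h(z)$, and hence of $z$. The exponential factor is a character of $\mathbb R^d$. Products and nonnegative mixtures of positive definite functions are positive definite, so (c) follows. ■

### C. The optimal guarantee

*Theorem 5:* For every fixed $d\ge2$,
$$G_d(R)=\left(d\binom{2d-2}{d-1}+o(1)\right)\frac{\ln L}{L^d}.$$

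*Proof of the guarantee:* Set
$$\delta=\frac{(\ln L)^2}{L^d},\qquad\eta=(\ln L)^{-2d-2},\qquad\ell=\ln\frac\eta\delta=(d-o(1))\ln L.$$
If $V_r<1-\delta$, every strategy has a sufficient margin at $r$. Divide the other vectors into layers
$$P_n=\{r\in[R]^d:V_r\ge1-\delta,\ n\ell\le\ln|r|<(n+1)\ell\}.$$
Let $M_n$ be the measure of the slice
$$W_n=\{y\in[-\sqrt L,L+\sqrt L]^d:h(y)=n\ell\}.$$
Counting the possible values of $y_d$ for each $(y_1,\dots,y_{d-1})$ shows that $\sum_nM_n\le(1+o(1))L^d/\ell$.

We will find, for each nonempty layer, a strategy that earns at least $(C_d-o(1))/M_n$ against every $r\in P_n$, with an error term uniform in $n$. Mixing these strategies with weights proportional to $M_n$ then earns at least $(C_d-o(1))\ell/L^d$ on all layers, as required.

By the minimax theorem, it suffices to earn $(C_d-o(1))/M_n$ in expectation against each distribution $q$ on $P_n$. Let the opponents' vector $r'$ be drawn from $q$. Player 1 draws $r$ independently from $q$ and plays a best response to $\tau_r$. Its total loss on $[r]$ is at most $\delta|r|\le\eta|r'|$. With $X=\ln r$ and $X'=\ln r'$, it therefore earns at least $(K(X'-X)-\eta)_+$ against $\tau_{r'}$.

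Put $I=\mathbb E\,\bar K(X-X')$. By symmetry and convexity, her expected payoff is at least
$$\mathbb E\big(\bar K(X-X')-\eta\big)_+\ge I-\sqrt\eta\ \mathbb E\sqrt{\bar K(X-X')}.\tag{5}$$

We first show that the last term is negligible. For $a\in\mathbb Z^d$, let $\mu_a=\Pr(X\in a+[0,1)^d)$. Pairs of points in a common cube give $I\ge e^{-d}\sum_a\mu_a^2$. Within a layer we have $|h(X-X')|\le\ell$, so $\bar K(X-X')\le\min(1,e^{(\ell-\|X-X'\|)/2})$. Using $2\mu_a\mu_{a'}\le\mu_a^2+\mu_{a'}^2$, we get
$$\mathbb E\sqrt{\bar K(X-X')}\le\Big(\sum_a\mu_a^2\Big)\sum_{c\in\mathbb Z^d}\min\big(1,e^{(\ell+d-\|c\|)/4}\big)=O(\ell^d)\,I.$$
Since $\sqrt\eta\,\ell^d=o(1)$, the right side of (5) is $(1-o(1))I$.

It remains to bound $I$. Suppose $h(y)=n\ell$ and $y\notin W_n$. As $X\in[0,L]^d$, we have $\|X-y\|\ge\sqrt L$. Lemma 3(b) then gives
$$F(X-y)\le e^{\ell/2-\sqrt L/4}\,e^{-\|X-y\|/4}.$$
The integral over all such $y$ is at most $8^{d-1}e^{\ell/2-\sqrt L/4}=o(1)$. Hence $\int_{W_n}F(X-y)\,dy\ge C_d-o(1)$ for every value of $X$.

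By Lemma 3(c), the kernel $F$ defines a positive semidefinite bilinear form on finite measures. Apply the Cauchy–Schwarz inequality to the law of $X$ and the measure on $W_n$:
$$(C_d-o(1))^2\le\mathbb E\,F(X-X')\int_{W_n}\!\int_{W_n}F(y-y')\,dy\,dy'\le I\cdot C_dM_n.$$
Thus $I\ge(C_d-o(1))/M_n$. ■

*Proof of tightness:* Now set $\beta=(L\ln L)^{-d}$ and $\ell=\ln(2/\beta)=(d+o(1))\ln L$. Let
$$\Omega=\{y\in[\ln L,L]^d:h(y)\in\ell\mathbb Z\}.$$
Counting values of $y_d$ as before, its total measure is $M=(1+o(1))L^d/\ell$. For $y\in\Omega$, define $r(y)\in[R]^d$ by $r(y)_l=\lfloor e^{y_l}\rfloor$. Note that $r(y)_l\ge(1-1/L)e^{y_l}$.

For each of the finitely many vectors $r=r(y)$, give player 1 an action $f_r$ that pays 1 on
$$\{i\in[r]:|i|>\beta|r|\}$$
and 0 elsewhere. She has no other actions. A uniform point of $[r]$ has coordinates $\lceil r_lU_l\rceil$, where the $U_l$ are independent and uniform on $(0,1)$. So at each such $r$,
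$$1-V_r\le\Pr\Big(\prod_lU_l\le\beta\Big)=\beta\sum_{j=0}^{d-1}\frac{\ln^j(1/\beta)}{j!}=o(L^{-d}).\tag{6}$$

Fix an action $f_{r(y)}$, and let the opponents use $r(y')$ with $y'$ uniform on $\Omega$. Write $h(y'-y)=n\ell$. If $n<0$, then for large $R$ every $i\in[r(y')]$ satisfies $|i|\le(\beta/2)e^{h(y)}\le\beta|r(y)|$, so the action earns 0. If $n\ge0$, it earns at most the fraction of $[r(y')]$ that lies in $[r(y)]$. That fraction is at most $(1-1/L)^{-d}K(y'-y)$.

The integral of $K$ over the hyperplane $h=n\ell$ is $e^{-n\ell/2}\zeta(n\ell)$. By Lemma 3(a), the expected payoff of the action is therefore at most
$$\frac{1+o(1)}M\sum_{n\ge0}e^{-n\ell/2}C_d=(dC_d+o(1))\frac{\ln L}{L^d}.$$
This holds for every action, and hence for every mixed strategy. Adding (6) bounds the expected margin, and so also the minimum margin. ■

## VII. Conclusions

We determined, with sharp leading constants, the best worst-case margin against a fixed number of opponents who stop a common run of fictitious play at unknown times. Against one opponent, watching one's own payoffs improves on the best blind rule by a factor of order $\ln\ln R$. Full knowledge of the game and a free choice of strategy add only a constant factor. Against several opponents, the actions that fictitious play generates can be far from sufficient. An asymptotically optimal strategy mixes best responses to profiles in which the opponents stop at different times.

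The optimal margins all tend to zero. So when the stopping times are not coordinated, no algorithm has a guarantee bounded away from 1 for all games and all $R$.

Theorems 2, 3 and 5 are asymptotic, and we do not claim that our stopping rule beats the blind one for small $R$. We also leave open the second-order terms in Theorems 2 and 5.
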